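# On the Abundance of Spurious Local Minimizers of the t-SNE Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments have long suggested that the t-SNE energy has many local minimizers which misrepresent the data. We prove this for the original planar energy, with any fixed perplexity and $n$ independent samples from a manifold of dimension at least two. With high probability there are at least $n^{(1-o(1))n}$ distinct local minima whose Kullback–Leibler divergence is at least $(1-o(1))\log n$. To leading order this is no better than mapping all the data to one point, whereas the infimum is $O(\log\log n)$. The count is sharp up to a constant factor in the exponent. These minimizers show well-separated clusters which are pure noise: a uniformly random partition of the sample into groups of about $\log^2n$ points is displayed by one of them, after $o(n)$ points are reassigned. No symmetry of the data and no unproved conjecture is needed.

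## 1 Introduction

Nonlinear dimension reduction methods usually assign an energy to each picture of the data and return a picture at which descent has stopped. To know what such a picture certifies, one has to understand the local minimizers of the energy.

For t-SNE (van der Maaten and Hinton, 2008), different initializations tear the same manifold in different places and produce clusters that are absent from the input. Haridas and Murray (2026) began a rigorous study of this landscape. Assuming two conjectures on the gradient flow, they constructed infinitely many critical points for radially symmetric input distributions. They left open whether these critical points are stable. Moreover, a random sample has no symmetries to exploit.

This work constructs *stable* configurations for the original energy of a random sample, counts them, and shows that they can be almost unrelated to the data. The mechanism is a cage. A closed chain of data points, held together by its own affinities, encloses a much larger set of unrelated points. The enclosed points inflate the chain, and its repulsion keeps them inside. Their true neighbors sit in other cages, too far away to pull them out. The argument is organized as follows.

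1. In Section 2 we rewrite the energy with a free repulsion strength and state three deterministic assumptions on the affinities. In Section 3 we verify them for sampled data and study random partitions.

2. In Section 4 we prove that a single cage withstands weak external forces (Proposition 6). We also find small groups of points which keep the repulsion strength in the range where cages work.

3. In Section 5 we minimize over all arrangements of cages, after modifying the energy on degenerate arrangements. A multiscale argument shows that the cages stay apart (Proposition 7). Hence every sufficiently scattered partition is displayed by a local minimizer of the unconstrained energy (Theorem 8).

4. In Section 6 we obtain the main result (Theorem 11). With high probability the number of local minima lies between $n^{(1-o(1))n}$ and $(2n)^{4n}$. Those we construct have divergence at least $\log n-O(\sqrt{\log n})$, and they display almost every labelling of the sample by $\lfloor n/\log^2n\rfloor$ labels, up to $o(n)$ points.

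The result is asymptotic, and the proof requires $n$ to be extremely large. It does not say that standard initializations reach these minimizers. We do not treat one-dimensional data, growing perplexity, truncated affinities or other embedding dimensions. The two conjectures of Haridas and Murray are neither used nor settled.

### 1.1 Related Literature

Linderman and Steinerberger (2019), Arora et al. (2018) and Cai and Ma (2022) analyze how early exaggeration treats well-separated clusters. Jeong and Wu (2024) give conditions for the existence of a global minimizer. Large data limits are studied by Auffinger and Fletcher (2023), Murray and Pickarski (2024) and Calder et al. (2026). The last of these finds infinitely many relaxed global minimizers of a one-dimensional limiting energy.

Several failure modes are known. Bergam et al. (2025) show that every stationary output is also stationary for some input close to a regular simplex. Li and Mossel (2026) show that global minimizers collapse for samples from a high-dimensional sphere. Both results concern nearly equidistant inputs, while ours holds for a sample from a square. Sensitivity to initialization is documented by Wattenberg et al. (2016) and Kobak and Linderman (2021), and Zhang and Mueller (2026) observe several basins for the position of a single point. The closest rigorous work is that of Haridas and Murray (2026). We know of no earlier proof that the energy of a sample from a fixed manifold has a non-global local minimizer.

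Some tools are borrowed. Trading the normalization for a free parameter appears in Yang et al. (2014). The asymptotics in Lemma 4, and the idea of proving separation by moving one particle to a random place, come from the theory of Riesz energies (Kuijlaars and Saff, 1998; Hardin and Saff, 2005). We also use the cone argument of Stone (1977) and the path-counting argument of Dirr et al. (2010). We prove the versions we need.

## 2 Energetic models

### 2.1 The original energy

Given points $x_1,\dots,x_n$ and a perplexity $\kappa>1$, let
$$p_{j|i}=\zeta_i^{-1}\exp\big(-|x_i-x_j|^2/2\sigma_i^2\big),\qquad j\ne i .$$
The *normalizer* $\zeta_i$ makes this a probability vector, and the *bandwidth* $\sigma_i$ makes its entropy equal to $\log\kappa$. If $x_i$ has a unique nearest point, the entropy increases strictly with $\sigma_i$ from $0$ to $\log(n-1)$ (Jeong and Wu, 2024, Section 4). In that case $\sigma_i$ is well defined for $n>\kappa+1$.

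We use the weights $w_{ij}=p_{j|i}+p_{i|j}\in(0,2]$, which satisfy $\sum_{i<j}w_{ij}=n$, and the kernels
$$L(z)=\log(1+|z|^2),\qquad K(z)=(1+|z|^2)^{-1}.$$
The t-SNE energy $\mathrm{KL}(P\|Q)$ of an embedding $y\in(\mathbb R^2)^n$ is
$$\mathrm{KL}(y)=\frac1n\sum_{i<j}w_{ij}\log w_{ij}+\frac1n\sum_{i<j}w_{ij}L(y_i-y_j)+\log\Big(\frac1n\sum_{i<j}K(y_i-y_j)\Big).\tag{2.1}$$

Local minimizers come in continuous families, so we count them as follows.

**Definition.** A *well* is a nonempty set of embeddings, invariant under isometries of the plane and compact modulo translations, such that KL is constant on the set and strictly larger on the rest of some neighborhood of it.

Every point of a well is a local minimizer, and a well is Lyapunov stable under the gradient flow.

### 2.2 A model with free repulsion strength

For $V\subseteq[n]$ and $\lambda>0$ put
$$E_V(y,\lambda)=\sum_{\{i,j\}\subseteq V}\big[w_{ij}L(y_i-y_j)+\lambda K(y_i-y_j)\big],\qquad w(V)=\sum_{\{i,j\}\subseteq V}w_{ij},$$
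and let $\mathcal F(y,\lambda)=E_{[n]}(y,\lambda)-n\log\lambda$. This function is strictly convex in $\lambda$, with minimum at $\lambda(y)=n/\sum_{i<j}K(y_i-y_j)$, and
$$\mathcal F(y,\lambda(y))=n\,\mathrm{KL}(y)+\text{const}.\tag{2.2}$$

### 2.3 Assumptions

Throughout, $n$ is sufficiently large, and $c,C$ are positive constants independent of $n$. We use the scales
$$S=\log n,\quad M=S^2,\quad \nu=\lfloor n/M\rfloor,\quad N=\lceil (M^2\log M)^{1/3}\rceil,\quad R=S^{7/5},\quad \Delta=(\log S)^2 .$$
Note that $N=S^{4/3+o(1)}$. There will be $\nu$ cages, each with about $M$ points of which $N$ form the chain, at mutual distances at least of order $R$.

Two absolute constants $k$ and $\gamma\ge1$ are fixed in Lemma 5 and Proposition 6. We need three definitions.

- Indices $i,j$ are *neighbors* if $w_{ij}>n^{-10}$.
- A *$(w_0,\Gamma)$-loop* is a set of $N$ indices, identified with $\mathbb Z/N\mathbb Z$, such that $w_0\le w_{i,i+1}\le\Gamma w_0$ for all $i$, and $w_{ij}\le\Gamma^{-\gamma}w_0|i-j|^{-4}$ whenever the cyclic distance $|i-j|$ is at least $2$.
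- An *$\omega$-star* consists of a hub and $k$ leaves, with every hub–leaf weight in $[\omega,2\omega]$ and total leaf–leaf weight at most $\omega$.

In the following assumptions, $A_0,w_0,\omega>0$ and $\Gamma\ge2$ are independent of $n$.

**(I)** Every $i$ has $\sum_jw_{ij}\le C\log S$ and at most $S^{A_0}$ neighbors.

**(II)** There are $\nu$ disjoint $(w_0,\Gamma)$-loops, each with total weight at most $1$ to the union of the others.

**(III)** There are $\lceil n/\sqrt S\rceil$ $\omega$-stars, disjoint from each other and from the loops, where $\omega\le\Gamma^{-\gamma}w_0$.

We fix these loops and stars. A *block* is one of the stars, or a single index lying in no loop or star. The loops and stars contain $O(n/\sqrt S)$ points in total.

## 3 Random partitions and random data

### 3.1 Scattered partitions

Consider partitions of $[n]$ into classes $V_1,\dots,V_\nu$, where $V_\alpha$ consists of the $\alpha$th loop and some blocks. For $\alpha\ne\beta$ let $W_{\alpha\beta}=\sum_{i\in V_\alpha,j\in V_\beta}w_{ij}$, and put $A=2A_0+5$. The partition is *scattered* if:

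- **(S1)** $M/2\le|V_\alpha|\le2M$ for every $\alpha$;
- **(S2)** no point of a block has a neighbor in its own class outside that block;
- **(S3)** $\sum_{\alpha\ne\beta\in I}W_{\alpha\beta}\le\Delta|I|$ for every $I\subseteq[\nu]$ with $|I|\le\nu S^{-A}$.

These conditions and (I) imply
$$W_{\alpha\beta}\le\Delta,\qquad \sum_\beta W_{\alpha\beta}\le\Delta S^2 .\tag{3.1}$$

**Lemma 1.** *Assume (I)–(III), and give the indices independent uniform labels in $[\nu]$. With probability $1-o(1)$, some scattered partition agrees with the labels at all but $O(n/\sqrt S)$ indices. There are at least $n^{(1-o(1))n}$ scattered partitions.*

*Proof.* Start with the loops and add the blocks in a fixed order. Each block proposes the label of its first point. If that class already contains a neighbor of the block, the block is *rejected*, and goes to a uniformly random class containing none of its neighbors. At most $(k+1)S^{A_0}$ classes are excluded, so each class is chosen with conditional probability at most $2/\nu$.

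By Chernoff's bound, with probability $1-\nu e^{-cM}$ every label is proposed by blocks of total size between $3M/4$ and $5M/4$. A given block is rejected and then sent to a given class with conditional probability at most $S^{O(1)}\nu^{-2}$. Hence, with high probability, no class gains two blocks in this way, and all classes have size at most $2M$.

As long as $|V_\alpha|\le2M$, at most $2MS^{A_0}$ blocks find a neighbor in $V_\alpha$ when their turn comes, and each proposes $\alpha$ with probability $1/\nu$. Hence, with high probability, no class rejects two blocks. This gives (S1) and the agreement with the labels. Property (S2) holds by construction.

Now fix $I$ with $|I|=s$. As long as all sizes are at most $2M$, at most $q=2sMS^{A_0}$ blocks find a neighbor in $\bigcup_{\alpha\in I}V_\alpha$ at their turn. The probability that $2s$ of them join this union is at most $(eq/\nu)^{2s}$. Summing over $I$ gives
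$$\sum_{1\le s\le\nu S^{-A}}\big(4e^3S^{2A_0+4}s/\nu\big)^s=o(1).$$
Outside this event, a pair of neighbors in different classes of $I$ either joins two loops or meets one of fewer than $2s$ blocks. So (I) and (II) give (S3).

Finally, each outcome of the procedure has probability at most $(2/\nu)^{n-O(n/\sqrt S)}$, which gives the count. ∎

### 3.2 Samples from a manifold

**Sampling model.** Let $\mathcal M\subset\mathbb R^{d'}$ be a compact $C^1$ submanifold of dimension $d\ge2$, possibly with Lipschitz boundary. Let $\mu$ have a density on $\mathcal M$ bounded above and away from zero. The $x_i$ are independent with law $\mu$, and $\kappa>1$ is fixed.

The weights are unchanged by dilations, so we dilate by $n^{1/d}$. A ball of radius $r\le cn^{1/d}$ centered on $\mathcal M$ then has $n\mu$-measure comparable to $r^d$. Small spheres centered on $\mathcal M$ are $\mu$-null, so with high probability all bandwidths are well defined. Near an interior point, $\mathcal M$ contains a $(1+o(1))$-bi-Lipschitz image of a $d$-dimensional cube $\mathcal Q$ of side $n^{1/d}/\log S$. We identify $\mathcal Q$ with this image.

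A *pattern* is a finite set $X\subset\mathbb R^2$ with $|X|>\kappa+1$ and with some marked points, each having a unique nearest point in $X$. An *$(\epsilon,s)$-copy* of $X$ is a family of sample points, indexed by $X$, whose mutual distances agree with those of $sX$ up to factors in $[1-\epsilon,1+\epsilon]$. We require the same of the bandwidths and normalizers at marked points, computed in the whole sample and in $sX$ respectively.

**Lemma 2.** *For every pattern $X$ and $\epsilon>0$ there are $s,c>0$ with the following property. Given $J$ disjoint unit balls centered in $\mathcal Q$, the probability that none contains an $(\epsilon,s)$-copy of $X$ is at most $2e^{-cJ}$.*

*Proof.* Say that the ball centered at $v$ *matches* if it contains exactly $|X|$ sample points, one within $s\epsilon'$ of each point of $v+sX$. Reveal the balls one at a time. While at least $n/2$ points are unrevealed, the next ball matches with conditional probability at least $p=c(s\epsilon')^{d|X|}$.

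Let $h_v=\sum_je^{-|x_j-v|}$. Then $\sum_vh_v$ is a sum of $n$ independent, nonnegative, bounded variables, and its mean is $O(J)$. So it is at most $CJ$ with probability at least $1-e^{-J}$. In that case the balls contain $O(J)=o(n)$ points. Therefore, except with probability $e^{-J}+e^{-pJ/8}$, at least $pJ/2$ balls match, and one of these has $h_v\le2C/p$.

Take a marked point $x$ in this ball, and put $u_j=|x-x_j|^2/2\sigma^2$. The normalizer and entropy at bandwidth $\sigma$ are continuous functions of $\sum e^{-u_j}$ and $\sum u_je^{-u_j}$. For $\sigma$ comparable to $s$, points outside the ball contribute at most $Ce^{-c/s^2}/p$ to these sums, which tends to zero with $s$. Choose $\epsilon'$ small and then $s$ small. The conclusion follows from the strict monotonicity of the entropy in $X$. ∎

**Proposition 3.** *In the sampling model, for any given $k\ge4$ and $\gamma\ge1$, assumptions (I)–(III) hold with probability $1-o(1)$.*

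*Proof of (I).* Let $r_1=CS^{1/d}$. By Chernoff's bound, with high probability each sample point has at least $S$ others within distance $r_1$, and
$$\text{each sample point has at most }Cr^d\text{ others within any distance }r\ge r_1.\tag{3.2}$$
If $\sigma_i\ge r_1$, then all $p_{j|i}\le2/S$ and the entropy exceeds $\log\kappa$. Hence $\sigma_i<r_1$, and so $p_{j|i}\le n^{-11}$ whenever $|x_i-x_j|\ge5r_1\sqrt S$. Thus
$$\text{neighbors lie within distance }CS,\tag{3.3}$$
and we may take $A_0=d+1$.

Next, cover $\mathbb R^{d'}$ by boundedly many cones with apex $x_i$ and angular diameter at most $\pi/3$. Suppose $x_j$ is the $q$th closest point to $x_i$ in one cone. The preceding $q-1$ points lie within $|x_i-x_j|$ of $x_j$, so at least $q$ entries of $p_{\cdot|j}$ are at least $p_{i|j}$. The $l$th largest entry of a probability vector is at most $1/l$, so $\log\kappa\ge p_{i|j}\log q!$. Summing over $q$ and the cones gives $\sum_jp_{i|j}\le C\log\log n$.

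*Proof of (II).* Fix a pattern $Y$ with a single marked point $0$, of bandwidth $\sigma_Y$. Apply Lemma 2 with $\epsilon=1/(200\gamma)$, and let $t$ be a large constant. Using concentric circles in parallel planes, place in $\mathcal Q$ a family of $n/N^{1+o(1)}\ge2\nu$ circles at mutual distances at least $\log^3N$, with circumferences in $[Nt,(1+\epsilon)Nt]$.

Fix one circle. For $i\in\mathbb Z/N\mathbb Z$ and $0\le h\le H=\lceil\log^2N\rceil$, let the site $(i,h)$ be the point at angle $2\pi i/N$ and at distance $h\epsilon t$ outside the circle. A site is *open* if there is a copy of $Y$ within $\epsilon t/3$ of it. By Lemma 2, if $t$ is large, any $l$ given sites are all closed with probability at most $36^{-l}$.

Consider paths which start at height $0$ and use two kinds of steps: from a closed site $(i,h)$ to $(i,h+1)$, and from any site $(i,h)$ with $h\ge1$ to $(i\pm1,h-1)$. A self-avoiding path of $l$ steps visits at least $l/2$ closed sites. So height $H$ is reached with probability at most $N\sum_{l\ge H}3^l6^{-l}=o(1)$.

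If it is not reached, let $h(i)$ be the greatest height reached in column $i$. Then $(i,h(i))$ is open and $|h(i+1)-h(i)|\le1$. Take the marked point of a copy at each of these sites. Consecutive points are at distance $(1\pm3\epsilon)t$, and all other pairs are at distance at least $0.6\,t|i-j|$. With $u=t^2/(2s^2\sigma_Y^2)$ and $t$ large, this gives
$$e^{-(1+10\epsilon)u}\le w_{i,i+1}\le e^{-(1-10\epsilon)u},\qquad w_{ij}\le e^{-u|i-j|^2/3}\quad(|i-j|\ge2).$$
Since $1+10\epsilon+20\gamma\epsilon<4/3$, these points form a loop with $w_0=e^{-(1+10\epsilon)u}$ and $\Gamma=e^{20\epsilon u}$.

By Markov's inequality, with high probability at least $\nu$ circles yield loops. Different loops are at distance at least $\frac12\log^3N$, and their points are separated and have bounded bandwidths. So the total weight from one loop to the others is $o(1)$.

*Proof of (III).* Let $v_1,\dots,v_k$ be the $k$th roots of unity, and take
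$$X=Y\cup\bigcup_{j=1}^k(\rho v_j+Y/k).$$
Mark the hub $0$ and the leaves $\rho v_j$. As $\rho\to\infty$, their bandwidths tend to $\sigma_Y$ and $\sigma_Y/k$ respectively. The hub gives every leaf the same conditional probability $\omega'=\exp(-(1+o(1))\rho^2/2\sigma_Y^2)$. Marked points are at least $4\rho/k$ apart, so a leaf gives every other marked point probability $o(\omega')$.

Fix $\rho$ large, with $\omega=2\omega'/3\le\Gamma^{-\gamma}w_0$. The marked points of any sufficiently accurate copy of $X$ then form an $\omega$-star. Split $cn/(\log S)^d$ disjoint unit balls in $\mathcal Q$ into groups of $\lceil\log S\rceil$. By Lemma 2 and Markov's inequality, with high probability half of the groups contain a star. Discarding the at most $N\nu$ stars that meet loops leaves more than enough. ∎

From now until Section 6 the argument is deterministic, and we assume (I)–(III).

## 4 Stability of a single cluster

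### 4.1 Repulsion and stars

We begin with a lower bound on the repulsion. Its leading constant is sharp, which will matter twice.

**Lemma 4.** *Let $H\ge1$, and suppose that the $s$-neighborhood of $\Omega\subset\mathbb R^2$ has area at most $a+Hs\sqrt a$ for $0<s\le\sqrt a$. Let points $z_i\in\Omega$ carry positive masses $m_i$ of total $m$, and divide them into groups of mass at most $H$. Summing over ordered pairs in different groups,*
$$\sum m_im_jK(z_i-z_j)\ge\frac{\pi m^2}{a}\big(\log\min(m,a)-CH\big),$$
*with $C$ absolute. For a disk of area $a$, the geometric hypothesis holds with $H=7$.*

*Proof.* We may assume $\min(m,a)>1$. Let $g_t(z)=(\pi t)^{-1}e^{-|z|^2/t}$ and $h=\sum m_i\,g_{t/2}(\cdot-z_i)$. For $t\le a$, the $(ta)^{1/4}$-neighborhood of $\Omega$ carries all but a fraction $e^{-2\sqrt{a/t}}$ of the mass of $h$. By Cauchy–Schwarz,
$$\sum_{i,j}m_im_je^{-|z_i-z_j|^2/t}=\pi t\|h\|_2^2\ge\frac{\pi tm^2}{a}\big(1-CH(t/a)^{1/4}\big).$$
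Pairs in the same group contribute at most $Hm$. Now use $K(z)=\int_0^\infty e^{-1/t}e^{-|z|^2/t}\,t^{-2}dt$, keep only the range $\max(1,a/m)\le t\le a$, and bound $e^{-1/t}\ge1-1/t$. ∎

Cages will only be shown to work for small $\lambda$. The stars keep $\lambda$ in that range. Put
$$\lambda_0=\omega/k,\qquad\lambda_-=e^{-2}\lambda_0,\qquad\lambda_+=\omega .$$

**Lemma 5.** *There is an absolute constant $k$ such that, for every $\omega$-star $B$, the function $g_B(\lambda)=\min_yE_B(y,\lambda)-w(B)\log\lambda$ satisfies*
$$g_B(\lambda_\pm)\ge g_B(\lambda_0)+\omega .$$
*For $\lambda\le\omega$, the minimizers of $E_B(\cdot,\lambda)$ have diameter bounded by an absolute constant.*

*Proof.* Dividing the weights and $\lambda$ by $\omega$, we may assume $\omega=1$. Put $v=w(B)\in[k,2k+1]$. Comparison with the constant embedding gives the diameter bound and $g_B(\lambda_0)\le v\log k+k$. Since $E_B\ge0$, we also have $g_B(\lambda_-)\ge v\log k+2k$. It remains to prove that $E_B(y,1)\ge v\log k+2k$ for every $y$.

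Write the repulsion as $\sum K=kX$. We may assume $X\le4\log k$. Let $u_1\le\dots\le u_k$ be the values of $1+|y_{\rm leaf}-y_{\rm hub}|^2$, and let $c_j\in[1,2]$ be the corresponding weights. The hub and the first $j$ leaves give $kX\ge j^2/(8u_j)$, that is,
$$u_jX/k\ge(j/k)^2/8 .$$
For $j\ge k/2$ this yields $u_j\ge\sqrt k$. Lemma 4, applied in the disk of radius $\sqrt{u_j}$, then improves the bound to $u_jX/k\ge c\log k$. Hence
$$\sum_jc_j\log(u_jX/k)\ge\tfrac k2\log\log k-Ck .$$
With $v'=\sum c_j\in[v-1,2k]$ we obtain
$$E_B(y,1)\ge v'\log k+(kX-v'\log X)+\tfrac k2\log\log k-Ck .$$
The term in parentheses is nonnegative, so the claim holds for large $k$. ∎

### 4.2 Cages

Let $V$ be a class of a scattered partition, with its loop indexed by $\mathbb Z/N\mathbb Z$. An embedding of $V$ determines a closed polygon with *bonds* $e_i=y_{i+1}-y_i$. Let $\Omega$ consist of this polygon and all points about which it has nonzero winding number.

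The embedding is a *cage* if $|e_i|\le1$ for all $i$ and every block lies in $\Omega$. These are closed conditions. A cage lies in the convex hull of its loop, so it has diameter at most $N/2$. We call $y_0$ its *anchor*.

For $\lambda\in[\lambda_-,\lambda_+]$ put $b=(\lambda/w_0)^{1/4}$. This will be the order of the bond lengths. Define $\hat E_V$ by replacing $K(y_i-y_j)$ in $E_V$, for $i,j$ both on the loop, by
$$\min\big\{K(y_i-y_j),\ (1+b^{8/3}|i-j|^2)^{-1}\big\}.$$
Clearly $\hat E_V\ge E_V^*(\lambda):=\sum_B\min E_B(\cdot,\lambda)$, where the sum is over the blocks of $V$.

A cage is *strict* if all $|e_i|<1$, no block meets the polygon, and $|y_i-y_j|>b^{4/3}|i-j|$ for distinct $i,j$ on the loop. Every embedding near a strict cage is a cage at which $\hat E_V=E_V$.

**Proposition 6.** *There is an absolute constant $\gamma$ such that the following hold, uniformly in $V$ and in $\lambda\in[\lambda_-,\lambda_+]$.*

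*(a) Some cage has $\hat E_V\le E_V^*(\lambda)+O(N)$.*

*(b) Let $U$ be a $C^1$ function on $\{(y_i)_{i\in V}:|y_i|<N\}$ with*
$$|\nabla_{y_i}U|\le\eta+\eta_i,\qquad M\eta=o(1),\qquad N^2\sum_i\eta_i^2=o(1).$$
*If a cage with anchor $0$ minimizes $\hat E_V+U$ among all cages with anchor in some neighborhood of $0$, then it is strict.*

*Proof.* Divide the energy by $w_0$, so that $w_0=1$ and $\lambda=b^4\le\Gamma^{-\gamma}$. Put $\varepsilon=\Gamma^{-\gamma/12}\ge b^{1/3}$. In this proof, $C$ and $1/c$ are bounded by absolute powers of $\Gamma$, independently of $\gamma$. Thus each of the finitely many quantities $C\varepsilon$ below is small once $\gamma$ is large. Terms written $o(\cdot)$ or $O(\cdot)$ may depend on all fixed parameters.

By (S2), the attraction terms joining a block to the rest of $V$ have weights at most $n^{-10}$, and we absorb them into $U$. The hypotheses give $\sum_i|\nabla_{y_i}U|=o(1)$, so the oscillation of $U$ is $o(N)$.

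*Step 1: energy comparison.* Let $m=|V|-N$, and set
$$\Lambda=\sum_i\frac1{w_{i,i+1}},\qquad G=\frac\pi2\lambda m^2\log m,\qquad\mathcal E=\sqrt{4\pi G/\Lambda},\qquad a_0=G/\mathcal E .$$
By the choice of $N$, we have $\mathcal E\asymp Nb^2$ and $a_0\asymp N^2b^2$.

Inscribe the loop in a circle enclosing area $a_0$, with arcs proportional to $1/w_{i,i+1}$. The bonds have length at most $Cb<1$, and their attraction energy is at most $4\pi a_0/\Lambda=\mathcal E$. The other attraction terms on the loop contribute at most $C\Gamma^{-\gamma}Nb^2$. The truncated repulsion contributes at most $CNb^{8/3}$.

Shrink the disk by the factor $1-1/\log N$, and take in it a square grid with cell area $(1-o(1))a_0/m$. This area tends to infinity. Allot to each block as many consecutive sites of a row as it has points, and place the block, in a minimizing shape, at one of these sites.

Each point is within $O(1)$ mesh widths of its own site, and $\sum_{z\in\mathbb Z^2,\,0<|z|\le r}|z|^{-2}=2\pi\log r+O(1)$. Hence the repulsion between different blocks is at most $(1+o(1))G/a_0=(1+o(1))\mathcal E$. The repulsion between the blocks and the loop is $O(M\log^2N/N)=o(N)$. This cage therefore has
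$$\hat E_V\le E_V^*+(2+C\varepsilon)\mathcal E,$$
which proves (a).

Now let $y$ be the cage in (b), and put $a=|\Omega|+N^2/\log\log N$. The $s$-neighborhood of $\Omega$ has area at most $|\Omega|+2sN+\pi s^2$. So Lemma 4 applies with $H=O(\sqrt{\log\log N})$, and the repulsion between different blocks is at least $(1-o(1))G/a$. By minimality,
$$\sum_iw_{i,i+1}L(e_i)+G/a\le(2+C\varepsilon)\mathcal E .\tag{4.1}$$
In particular,
$$\mathcal D:=\sum_iw_{i,i+1}|e_i|^2\le CNb^2,\qquad|\Omega|\ge cN^2b^2,\qquad a=(1+o(1))|\Omega| .\tag{4.2}$$

*Step 2: blocks avoid the polygon.* For a block $B$, let $\phi_B=\sum_{i\in B,\,j\in V\setminus B}K(y_i-y_j)$. Move $B$, in a minimizing shape, to a uniformly random point of $\Omega$ whose distance from the polygon exceeds the diameter of that shape. Such points fill an area $|\Omega|-O(N)$, and $\int_{|z|\le2N}K\le C\log N$. Minimality gives
$$\phi_B\le\frac{CM\log N}{N^2b^2}+\frac N\lambda\sum_{i\in B}(\eta+\eta_i)\le\phi+\phi_B',$$
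where
$$\phi=\frac{CN}{Mb^2}=N^{-1/2+o(1)},\qquad\sum_B(\phi_B')^2=o(1).$$
Thus $\phi_B=o(1)$. Every point of a block is therefore at distance more than $1$ from every loop point, and does not lie on the polygon.

*Step 3: the force of the blocks on the loop.* Let $\ell=\max|e_i|$. Suppose a point of $B$ is at distance $r$ from the nearest loop point. Then $1\le r\le N\ell/2$, and at least $r/\ell$ loop points lie within $2r$ of it. Hence
$$r\ge\frac1{5\ell\phi_B}.\tag{4.3}$$

Call $B$ *regular* if $\phi_B'\le\phi$. Since $|\nabla K(z)|\le2K(z)/|z|$, it follows from (4.3) that the irregular blocks exert a total force of at most $C\sum(\phi_B')^2=o(1)$ on the loop.

Points of regular blocks are at distance at least $r_0=1/(10\ell\phi)$ from all loop points. If a disk of radius $t\ge r_0$ contains $q\geq 1$ of them, Lemma 4 gives
$$qt^{-2}\big(\log\min(q,\pi t^2)-C\big)\le2\phi .$$
If $q\ge N^{1/4}$, this implies $q\le C\phi t^2/\log N$. The same bound holds if $q<N^{1/4}$, because $\phi t^2\ge N^{1/2-o(1)}$. Summing over dyadic $t\ge r_0$, the regular blocks exert on any one loop point a force of at most
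$$\frac{C\lambda\phi}{r_0\log N}\le\frac{C\ell N^2}{M^2\log N}\le\frac{C\ell}N .$$

*Step 4: the tension.* Translate the arc $\{i+1,\dots,j\}$, of at most $N/2$ loop points, by a small vector. By Step 2 the blocks remain in $\Omega$. The only bonds that change are $e_i$ and $e_j$. All other terms of $\hat E_V+U$ change at a total rate of at most
$$C\ell|i-j|/N+C\varepsilon(\ell+b).\tag{4.4}$$
Indeed, at most $2q$ loop pairs at cyclic distance $q$ have exactly one end in the arc. So the remaining attraction contributes at most $C\Gamma^{-\gamma}\ell\sum_q q^{-2}$, and the truncated repulsion at most $Cb^4\sum_qq(1+b^{4/3}q)^{-3}\le Cb^{4/3}$. The blocks were treated in Step 3, and $U$ contributes $o(1)$.

Let $\tau_i=2w_{i,i+1}e_i/(1+|e_i|^2)$ be the tension in a bond, so that $|e_i|\le|\tau_i|\le2\Gamma|e_i|$. Choose $e_i$ of length $\ell$, and let $\theta=c$ be small. By (4.2), one of the next $\theta N$ bonds has $|e_j|\le Cb/\sqrt\theta<1$. We may therefore translate the arc between them in the direction $-e_i$, and minimality gives
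$$\ell\le|\tau_j|+C\theta\ell+C\varepsilon(\ell+b).$$
Hence $\ell\le Cb<1$. Every arc can now be translated in every direction, so (4.4) yields
$$|\tau_i-\tau_j|\le Cb\,\big(|i-j|/N+\varepsilon\big)\qquad\text{for all }i,j.\tag{4.5}$$

*Step 5: the loop does not pinch.* Since $\ell\le Cb$, (4.1) gives $\mathcal D+G/|\Omega|\le(2+C\varepsilon)\mathcal E$. By the arithmetic–geometric mean inequality,
$$4\pi|\Omega|\ge(1-C\varepsilon)\Lambda\mathcal D .\tag{4.6}$$
By Cauchy–Schwarz the polygon has length at most $\sqrt{\Lambda\mathcal D}$. In particular $\Lambda\mathcal D\ge cN^2b^2$, by (4.2).

Fix $i\ne j$ and let $h=|y_i-y_j|$. The two arcs between $i$ and $j$ carry fractions $\vartheta\le1-\vartheta$ of the sum $\Lambda$, where $\vartheta\ge|i-j|/(\Gamma N)$. By Cauchy–Schwarz, their lengths satisfy
$$l_1^2+l_2^2\le(1-\vartheta)\Lambda\mathcal D,\qquad 2h\le l_1+l_2\le\sqrt{\Lambda\mathcal D}.$$
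Close each arc with the chord. Winding numbers add, so $\Omega$ is covered by the convex hulls of the two arcs, whose perimeters are at most $l_1+h$ and $l_2+h$. The isoperimetric inequality gives
$$4\pi|\Omega|\le(1-\vartheta)\Lambda\mathcal D+3h\sqrt{\Lambda\mathcal D}.$$
Comparing with (4.6), we get $h\ge cb|i-j|$ whenever $|i-j|\ge q:=\lceil C\varepsilon N\rceil$.

Consequently every arc of $q$ bonds contains one whose tension has size at least $cb$. By (4.5), all tensions on that arc are within $C\varepsilon b$ of this one. So every bond of the arc has a component of at least $cb$ in a common direction. This proves $h\ge cb|i-j|$ for $|i-j|\le q$ as well. Since $cb>\varepsilon b\ge b^{4/3}$, the cage is strict. ∎

## 5 Existence of trapped local minimizers

### 5.1 A constrained problem

Fix a scattered partition. Call $(y,\lambda)$ *admissible* if $\lambda\in[\lambda_-,\lambda_+]$, every class is a cage, and the anchors $Z_1,\dots,Z_\nu$ are distinct. Write $Z_{\alpha\beta}=Z_\alpha-Z_\beta$.

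We modify the energy so that nearby cages interact as point masses. Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to $0$ on $[0,R/2]$ and to $1$ on $[R,\infty)$. For $i\in V_\alpha$ and $j\in V_\beta$ with $\alpha\neq\beta$, evaluate $\chi$ at $|Z_{\alpha\beta}|$ and put
$$d_{ij}=\chi+\big|(1-\chi)Z_{\alpha\beta}+\chi\,(y_i-y_j)\big|^2 .$$
Define
$$\hat{\mathcal F}(y,\lambda)=\sum_\alpha\hat E_{V_\alpha}(y,\lambda)+\sum_{\alpha<\beta}\ \sum_{i\in V_\alpha,\,j\in V_\beta}\Big[w_{ij}\log d_{ij}+\frac\lambda{d_{ij}}\Big]-n\log\lambda .\tag{5.1}$$

The ratio $d_{ij}/|Z_{\alpha\beta}|^2$ equals $1$ if $|Z_{\alpha\beta}|\le R/2$, and equals $1+O(N/|Z_{\alpha\beta}|)$ otherwise. Since $w_{ij}>0$, each bracket in (5.1) is bounded below and diverges as $|Z_{\alpha\beta}|$ tends to $0$ or $\infty$. Thus the admissible minimizers of $\hat{\mathcal F}$ form a nonempty set, which is invariant under isometries and compact modulo translations.

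We compare the middle sum in (5.1) with
$$\mathcal P(Z,\lambda)=\sum_{\alpha<\beta}\Big[W_{\alpha\beta}\log|Z_{\alpha\beta}|^2+\frac{\lambda|V_\alpha||V_\beta|}{|Z_{\alpha\beta}|^2}\Big].$$
Suppose the anchors are $\delta$-separated, with $\delta\le CR$. Splitting at distance $S\delta$ and using (3.1),
$$\sum_\beta\frac{W_{\alpha\beta}}{|Z_{\alpha\beta}|}\le\frac{C\Delta S}\delta,\qquad\sum_\beta\frac{W_{\alpha\beta}}{|Z_{\alpha\beta}|^2}\le\frac{C\Delta\log S}{\delta^2}.\tag{5.2}$$
Hence the terms involving any one class in the middle sum of (5.1) differ from those in $\mathcal P$ by a total of at most
$$\frac{CM^2N}{\delta^2R}+\frac{CN\Delta S}\delta .\tag{5.3}$$
For $\delta\asymp R$ this is $o(N)$.

### 5.2 Separation of the cages

**Proposition 7.** *At every admissible minimizer of $\hat{\mathcal F}$, we have $|Z_{\alpha\beta}|>R$ for all $\alpha\ne\beta$.*

We will show that one close pair forces a high density of cages around it, and that this density persists up to almost the scale of the whole picture. At that scale, some cage lowers the energy by leaving.

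*Proof.* Let $\delta$ be the least distance between anchors, and suppose $\delta\le R$. Put $z_\alpha=Z_\alpha/\delta$ and $m_\alpha=|V_\alpha|/M\in[\frac12,2]$, and define
$$\Phi(z)=\sum_\beta\frac{m_\beta}{|z-z_\beta|^2},\qquad\Phi_\alpha=\sum_{\beta\ne\alpha}\frac{m_\beta}{|z_\alpha-z_\beta|^2}.$$
Call $z$ *free* if it is at distance at least $\frac12$ from every $z_\beta$.

*Step 1: moving one cage.* Translate cage $\alpha$ so that $z_\alpha$ moves to a free point $z$. Multiply the resulting energy inequality by $\delta^2/(\lambda M^2)\le CS^{-6/5}$. By (5.3),
$$m_\alpha\Phi_\alpha\le m_\alpha\Phi(z)+CS^{-6/5}\sum_\beta W_{\alpha\beta}\log\Big(1+\frac{|z-z_\alpha|}{|z_\alpha-z_\beta|}\Big)+S^{-1/20}.\tag{5.4}$$

Let $D$ be a closed disk of radius $r$, where $\frac12\le r\le r_*:=\sqrt\nu\,S^{-A}$. Suppose that it carries mass $f_Dr^2>0$, and let $\bar\Phi_D$ be the mass-weighted average of $\Phi_\alpha$ over $z_\alpha\in D$. Since the anchors are $1$-separated, $f_D\le C$. For $u\ge r$ we have
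$$\sum_{z_\alpha\in D}\ \sum_{\beta:\,|z_\alpha-z_\beta|\le u}W_{\alpha\beta}\le C\Delta\min(u,Sr)^2 .$$
For $u\le Sr$ this follows from (S3), applied to the $O(u^2)$ anchors within $2u$ of the center. For larger $u$ it follows from (3.1).

Suppose that $z$ is within $Tr$ of the center, where $2\le T\le n$, and sum (5.4) over $D$. For pairs at distance at most $r$, the logarithm is at most $CS$. For pairs at distance about $u>r$, it is at most $C\min(Tr/u,\log T)$. Summing over dyadic $u$ gives
$$\bar\Phi_D\le\Phi(z)+\frac C{f_D}\Big[S^{-1/20}+\Delta S^{-1/5}\min(T,\,S\log T)\Big].\tag{5.5}$$
For $T\le S^{1/10}$ the error term is at most $CS^{-1/20}/f_D$.

*Step 2: finding a free point.* Fix any origin, and let $f(u)u^2$ be the mass in the closed disk of radius $u$ about it. Put
$$F(t)=\max_{u\ge t}f(u),\qquad\bar f(t)=\frac1{\log2}\int_t^{2t}f(u)\frac{du}u .$$
We claim that for $t\ge2$ there is a free point $z$ with $|z|\le3t$ and
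$$\Phi(z)\le2\bar f(t)\log t+\sum_{|z_\beta|>t}\frac{m_\beta}{|z_\beta|^2}+CF(t).\tag{5.6}$$

Any point $v$ is within $\frac12$ of a free point $z$: if $v$ is not free, push it radially away from the nearest anchor. Then
$$\Phi(z)\le\sum_\beta m_\beta K^+(v-z_\beta),\qquad K^+(x)=K(x)+C(1+|x|)^{-3}.$$
Choose $v$ with density
$$\psi=\frac1{\log2}\int_t^{2t}\frac{\mathbf 1_{\{|v|\le u\}}}{\pi u^2}\,\frac{du}u .$$
This density is bounded by $t^{-2}$ and is $Ct^{-3}$-Lipschitz. Also $\int_{|x|\le6t}K^+\le2\pi\log t+C$ and $\int_{|x|\le6t}|x|K^+\le Ct$. Treating $|x|\le4t$ and $|x|>4t$ separately, we obtain
$$(\psi*K^+)(x)\le2\pi\psi(x)\log t+|x|^{-2}\mathbf 1_{\{|x|>t\}}+Ct(t+|x|)^{-3}.$$
Summing against the masses proves (5.6).

*Step 3: high density persists.* Place the origin at one anchor of a closest pair. Let $J=\lfloor\frac1{30}\log S\rfloor$ and $t_0=e^{2J}$. The potential $\Phi_\alpha$ of the anchor at the origin is at least $\frac12+\sum_{|z_\beta|>t_0}m_\beta|z_\beta|^{-2}$. Applying (5.5) with $r=\frac12$ and (5.6) with $t=t_0$ gives $F(t_0)\ge c/J$.

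Choose $r_1\ge t_0$ with $f(r_1)=F(t_0)$. Inductively, choose $r_{l+1}\ge2^Jr_l$ with $f(r_{l+1})=F(2^Jr_l)$. Then $f(r_l)=F(r_l)$ and $\log r_l\ge\max(2J,lJ/2)$. Put $\xi_l=C_1+\log(1/f(r_l))$, with $C_1$ a large constant, so that $\xi_1\le C\log J$. We claim that
$$r_l\le r_*\ \text{ and }\ \xi_l\le\sqrt J\quad\Longrightarrow\quad\xi_{l+1}\le\xi_l\Big(1+\frac8{lJ}\Big).\tag{5.7}$$

Write $r=r_l$ and $f=f(r)$, and let $D$ be the disk of radius $r$ about the origin. Inside $D$ use Lemma 4 and $|x|^{-2}\ge K(x)$. Outside $D$ use $(|z_\beta|+r)^{-2}\ge|z_\beta|^{-2}-2r|z_\beta|^{-3}$ and $F(r)=f$. This gives
$$\bar\Phi_D\ge f\,(2\log r+\log f-C)+\sum_{|z_\beta|>r}\frac{m_\beta}{|z_\beta|^2}.\tag{5.8}$$
For $0\le j\le J$, let $t=2^jr$ and write $\bar f(t)=(1-g_j)f$, so that $0\le g_j\le1$. Integration by parts gives
$$\sum_{r<|z_\beta|\le t}\frac{m_\beta}{|z_\beta|^2}=f(t)-f+2\int_r^tf(u)\frac{du}u\ge-f+2f\log2\sum_{i<j}(1-g_i).$$

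Combine this with (5.5), (5.6) and (5.8), noting that $3\cdot2^J\le S^{1/10}$ and $S^{-1/20}\le f^2$. The sums over $|z_\beta|>t$ cancel, and so do the leading terms $2f\log t$. What remains is
$$g_j\log t\le\sum_{i<j}g_i+\xi_l .$$
Since $J\le\frac12\log r$, it follows that $\max_jg_j\le2\xi_l/\log r$. Hence
$$f(r_{l+1})\ge\bar f(2^Jr)\ge f\,(1-2\xi_l/\log r),$$
which proves (5.7).

There are at most $S$ steps before $r_l>r_*$, and $\prod_{l\le S}(1+8/(lJ))\le C$ by the choice of $J$. By induction, $\xi_l\le C\log J$ up to and including the first $l$ with $r_l>r_*$.

*Step 4: the contradiction.* Cover the disk of that radius $r_l$ by $C(r_l/r_*)^2$ disks of radius $r_*$. One of them, $D$, has $f_D\ge J^{-C}=S^{-o(1)}$. By Lemma 4, $\bar\Phi_D\ge S^{1-o(1)}$.

The total mass is at most $2\nu$. So (5.6), applied about the center of $D$ with $t=S\sqrt\nu$, gives a free point with $\Phi(z)\le1$. Then (5.5), with $T=3S^{A+1}$, gives $\bar\Phi_D\le S^{4/5+o(1)}$. This is a contradiction. ∎

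### 5.3 Removing the constraints

We say that an embedding *displays* a partition if every class has diameter at most $N$ and different classes are at distance at least $R/2$. Recall that $R/N\to\infty$.

**Theorem 8.** *Assume (I)–(III). For all large $n$ and every scattered partition, there is a well of KL all of whose points display that partition.*

*Proof.* Let $(y,\lambda)$ be an admissible minimizer of $\hat{\mathcal F}$. By Proposition 7, $y$ displays the partition, and $d_{ij}=1+|y_i-y_j|^2$ throughout a neighborhood of $y$.

We first show that every cage is strict. Fix $\alpha$, translate so that $Z_\alpha=0$, and let $U$ be the interaction of $V_\alpha$ with the other classes. It satisfies $|\nabla_{y_i}U|\le\eta+\eta_i$ with
$$\eta=\frac{CM}{R^3},\qquad\eta_i=C\sum_{\beta\ne\alpha}\sum_{j\in V_\beta}\frac{w_{ij}}{|Z_{\alpha\beta}|}.$$
Here $M\eta=CS^{-1/5}$. By Cauchy–Schwarz, (I) and (5.2),
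$$N^2\sum_i\eta_i^2\le C\Delta^2(\log S)\,N^2/R^2=S^{-2/15+o(1)}.$$
So Proposition 6(b) applies.

Next we show that $\lambda_-<\lambda<\lambda_+$. By (S2) and the definition of a loop,
$$n=\sum_{\alpha<\beta}W_{\alpha\beta}+\sum_{\text{stars }B}w(B)+O(N\nu).$$
Together with (5.3) and $\hat E_V\ge E_V^*$, this gives
$$\hat{\mathcal F}(y,\lambda)\ge\sum_{\text{stars }B}g_B(\lambda)+\Big[\mathcal P(Z,\lambda)-\sum_{\alpha<\beta}W_{\alpha\beta}\log\lambda\Big]-O(N\nu).$$

Replace $\lambda$ by $\lambda_0$, multiply the anchors by $\sqrt{\lambda_0/\lambda}$, and replace each cage by the one from Proposition 6(a). The bracket is unchanged. For the new configuration the reverse inequality holds, with error $+O(N\nu)$. If $\lambda=\lambda_\pm$, Lemma 5 shows that the energy has dropped by at least
$$\omega n/\sqrt S-O(N\nu).$$
This is positive because $N\nu=nS^{-2/3+o(1)}$, contradicting minimality.

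Thus every $(y',\lambda')$ near $(y,\lambda)$ is admissible and satisfies $\hat{\mathcal F}=\mathcal F$. In particular $\lambda=\lambda(y)$. For $y'$ near $y$ we conclude that $\mathcal F(y',\lambda(y'))\ge\min\hat{\mathcal F}$, with equality only if $(y',\lambda(y'))$ is another admissible minimizer. By (2.2), the embeddings $y$ which occur in admissible minimizers form a well. ∎

## 6 Non-optimality and abundance of local minimizers

It remains to estimate the energy of these wells and to count them.

**Lemma 9.** *Under (I)–(III), the wells of Theorem 8 have $\mathrm{KL}\ge S-O(\sqrt S)$. The constant embedding has $\mathrm{KL}\le S$. In the sampling model, $\inf\mathrm{KL}=O(\log S)$ with probability $1-o(1)$.*

*Proof.* The first term of (2.1) is at most $\log2$. This gives the bound for the constant embedding.

By (I), weights below $S^{-A_0-1}$ contribute $o(1)$ to the first term, so that term is at least $-C\log S$. On the wells of Theorem 8, the last term of (2.1) is $-\log\lambda=O(1)$.

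Pairs within a class have total weight $O(n/\sqrt S)$. Pairs in different classes with $|Z_{\alpha\beta}|\le r_*$ have total weight $O(\Delta\nu)$. To see this, apply (S3) to the anchors in each square of side $2r_*$ with corners in $r_*\mathbb Z^2$. Every remaining pair has $L(y_i-y_j)\ge S-O(\log S)$. This proves the first claim.

For the last claim, divide the dilated ambient space into cubes of side $S^3$, with a uniformly random offset. By (3.3), two neighbors are separated with probability $O(S^{-2})$. So for some offset the separated pairs have total weight $O(n/S^2)$. Send all points of the $q$th nonempty cube to $(qn,0)$. The second term of (2.1) is then $O(1/S)$. By (3.2), the third is at most $\log(CS^{3d})$. ∎

**Lemma 10.** *For any data set, there are at most $(2n)^{4n}$ pairwise disjoint wells.*

*Proof.* Multiplying $\nabla\mathrm{KL}$ by the positive function
$$\Big(\sum_{i<j}K(y_i-y_j)\Big)\prod_{i<j}(1+|y_i-y_j|^2)^2$$
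shows that the critical set is defined by polynomials of degree at most $2n^2$ in $2n$ variables. A subset of $\mathbb R^m$ defined by polynomial equations of degree at most $q$ has at most $q(2q-1)^{m-1}$ connected components (Milnor, 1964).

Points in one component of a real algebraic set are joined within it by a piecewise smooth path, so KL is constant on each component. The intersection of a well with a component is therefore both open and closed in that component. Hence every well contains a whole component. ∎

We can now state the main result.

**Theorem 11.** *Let $\mathcal M$ be a compact $C^1$ submanifold of Euclidean space, of dimension $d\ge2$ and possibly with Lipschitz boundary. Let $x_1,\dots,x_n$ be independent samples from a density on $\mathcal M$ that is bounded above and away from zero, and fix a perplexity $\kappa>1$. With probability tending to one, the planar t-SNE energy has a family of at least $n^{(1-o(1))n}$ pairwise disjoint wells with the following properties.*

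1. *On each of them $\mathrm{KL}\ge\log n-O(\sqrt{\log n})$. By comparison, the constant embedding has $\mathrm{KL}\le\log n$, and $\inf\mathrm{KL}=O(\log\log n)$.*

2. *Every embedding in them consists of $\nu=\lfloor n/\log^2n\rfloor$ clusters, each of diameter at most $(\log n)^{4/3+o(1)}$, at mutual distances at least $\frac12(\log n)^{7/5}$.*

3. *In each such embedding, all but $O(n/\sqrt{\log n})$ indices $i$ satisfy $p_{j|i}\le n^{-10}$ for every other $j$ in their cluster.*

4. *If the points receive independent uniform labels in $[\nu]$, then with probability tending to one, the clusters of some well in the family agree with the labels at all but $O(n/\sqrt{\log n})$ points.*

*No family of pairwise disjoint wells has more than $(2n)^{4n}$ members. In particular, the number of local minima, counted as disjoint wells, is $e^{\Theta(n\log n)}$.*

*Proof.* By Proposition 3, assumptions (I)–(III) hold with high probability. Theorem 8 then gives a well for every scattered partition. An embedding displays at most one partition, so these wells are disjoint.

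Lemma 1 gives their number and property 4. Property 1 is Lemma 9, and property 2 is the definition of displaying a partition. Property 3 is (S2) for the indices outside the loops and stars. The upper bound is Lemma 10. ∎
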